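\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\tr}{\mathrm{tr}}

\title{Loop-Free Routing with Bandit Feedback:\\
$\sqrt{T}$ Regret in Polynomial Time on Every Undirected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing with end-to-end feedback is one of the problems that motivated the theory of linear bandits. Polynomial-time algorithms with $\sqrt T$ regret are known when the network is acyclic, or when a route may revisit vertices. They do not apply when the network has cycles and every route must be a simple path, because optimizing a signed linear function over simple paths is NP-hard. The known efficient methods that use only nonnegative weights guarantee regret of order $T^{2/3}$. In this paper, we close this gap for all undirected networks. On a graph with $n$ vertices and $m$ edges, our algorithm plays only simple paths, runs in polynomial time, and has regret $O\big((mn)^{3/2}\sqrt{T\ln(T/\delta)}\big)$ with probability $1-\delta$ against an adaptive adversary. We also obtain regret $\tilde O(n^3d\sqrt T)$ in polynomial time for a stochastic contextual version, in which the graph and its $d$-dimensional edge features change adversarially. Both results rest on a structural fact: every simple path is a combination, with small coefficients, of polynomially many computable simple paths that are not much more suboptimal than it is.
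\end{abstract}
\newpage

\section{Introduction}

In the online shortest path problem, a learner sends one packet from a source to a destination in each of $T$ rounds. The delays on the links change from round to round. The learner chooses a route and then observes the total delay of that route, and nothing else. Its aim is to have low regret, that is, to do nearly as well as the best fixed route in hindsight. There may be exponentially many routes, but the delay of a route is linear in its incidence vector. The problem is therefore a linear bandit, and it has been a standard example of that model since the work of \citet{AK04} and \citet{MB04}.

The statistical side of the problem is well understood. Exponential weights over the set of all routes gives regret $\mathrm{poly}(m)\sqrt T$ on any network with $m$ links \citep{DHK07,BCK12}. The same rate can be achieved in polynomial time on directed \emph{acyclic} networks \citep{AHR08}, where the convex hull of the routes is a flow polytope.

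Most networks have cycles. The usual remedy is to unroll the network into layers, but the resulting routes are walks, which can visit a vertex several times. Routing protocols generally forbid such loops. With full information the distinction is harmless, since erasing a loop can only reduce the delay. With bandit feedback, erasing a loop also changes what is observed, and the standard estimators become biased. Nor can one work directly with the convex hull of the simple paths, since linear optimization over it contains the Hamiltonian path problem.

What one can do efficiently is minimize a \emph{nonnegative} linear function, by Dijkstra's algorithm. Bandit algorithms that need only this ability, together with an exploration basis, were given by \citet{KKL09}, \citet{G17} and \citet{HHLL18}. All three guarantee regret of order $T^{2/3}$. \citet[Section 7]{HHLL18} posed the problem of obtaining $\tilde O(\sqrt T)$ regret efficiently in that framework. To our knowledge, this has not been known even for the shortest path problem in undirected graphs.

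In this paper, we settle that case. We give a polynomial-time algorithm that plays only simple paths and has regret $\tilde O(\mathrm{poly}(m)\sqrt T)$ on every undirected graph, with high probability and against an adaptive adversary. The dependence on $T$ is optimal up to a logarithmic factor. We also obtain $\sqrt T$ regret in polynomial time for a contextual version with a changing network.

The proof has two parts. The first is combinatorial. It constructs a small family of simple paths, which we call test paths, whose delays determine the delay of every other simple path in a well-conditioned way. The second is an online algorithm that optimizes over flows, which may contain cycles, and pays for the cycles that it cannot measure with a convex penalty. Both parts use that the network is undirected. We discuss directed networks in Section~\ref{sec:conclusions}.

\section{Problem setting and algorithm description}

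\subsection{Problem setting}\label{sec:setting}

Let $G=(V,E)$ be a connected simple undirected graph with $n$ vertices and $m$ edges. It has a source $s$ and a destination $z\ne s$. Let $\cP$ be the set of simple $s$--$z$ paths. In algebraic expressions, a path stands for its incidence vector in $\{0,1\}^E$.

At time $t=1,\ldots,T$, an adversary who has seen the earlier rounds chooses delays $w_t\in[0,1]^E$. The learner simultaneously chooses $P_t\in\cP$, and observes only $\ell_t=w_t^\top P_t$. To fix the scale, we assume $w_t^\top P\le1$ for all $P\in\cP$. Without this assumption, rescaling multiplies our bound by $n$. The regret is
\[
\cR(T)=\sum_{t=1}^T\ell_t-\min_{P\in\cP}\sum_{t=1}^Tw_t^\top P .
\]

\paragraph{The contextual version:}
At time $t$, an adaptive adversary reveals a connected simple undirected graph $G_t$ with at most $n$ vertices, two distinct terminals, and a feature vector $x_t(e)\in\R^d$ for every edge. Let $\cP_t$ be the set of simple paths between the terminals, and let $x_t(P)=\sum_{e\in P}x_t(e)$. There is an unknown $\mu\in\R^d$ such that the mean delay of edge $e$ is $x_t(e)^\top\mu\ge0$. The learner plays $P_t\in\cP_t$ and observes $\ell_t$, which is $x_t(P_t)^\top\mu$ plus conditionally $1$-sub-Gaussian noise. We assume $\|\mu\|_2\le1$ and $\|x_t(P)\|_2\le1$ for $P\in\cP_t$. The regret is
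\[
\cR_{\rm ctx}(T)=\sum_{t=1}^T\Big(x_t(P_t)^\top\mu-\min_{P\in\cP_t}x_t(P)^\top\mu\Big).
\]

\subsection{Routing algorithms}\label{sec:algo}

Let $\vec E$ be the set of $2m$ arcs obtained by orienting every edge both ways. For $P\in\cP$, let $\vec P$ denote its set of arcs when it is traversed from $s$ to $z$, and also the incidence vector of this set. A \emph{unit flow} is a vector $f\in\R_{\ge0}^{\vec E}$ whose net outflow is $1$ at $s$, $-1$ at $z$, and $0$ elsewhere. It may contain cycles. Its \emph{load} $\bar f\in\R^E$ is given by $\bar f(uv)=f(u,v)+f(v,u)$. Let $Q$ be the polytope of unit flows with all entries at most $1$. Set
\[
C=100\,mn^3 .
\]

The first algorithm uses a subroutine \textsc{Sample}, constructed in Lemma~\ref{lem:sample}. Its input is a unit flow $h$ with entries in $(0,2]$. Its output is an explicit distribution $p$ on $\cP$ such that, with $M=\Ex_{P\sim p}[PP^\top]$,
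\begin{equation}\label{eq:sample}
\Ex_{P\sim p}[P]\le\bar h,
\qquad\text{and}\qquad
PP^\top\preceq\frac{C}{2\min_{\alpha\in\vec P}h(\alpha)}\,M\quad\text{for all }P\in\cP .
\end{equation}
The first inequality is coordinatewise. It says that playing $p$ is no worse than playing the flow $h$. The second says that $p$ explores every simple path in proportion to its bottleneck flow.

The parameters are $\Lambda=\ln(T/\delta)$, $\eta=\sqrt{\Lambda/(CT)}$, $\epsilon=C\eta$ and $\lambda=160m\eta^2$. We assume $T\ge C\Lambda$, so that $\epsilon\le1$. For smaller $T$, any algorithm satisfies the bound that we claim.

\begin{algorithm}[H]
\caption{Loop-free routing with adversarial delays}\label{alg:adv}
\begin{algorithmic}
\STATE Let $\Phi_0(f)=-\frac1\eta\sum_{\alpha\in\vec E}\ln(f(\alpha)+\epsilon)$.
\FOR{$t=1,\ldots,T$}
\STATE Find $f_t\in Q$ with $\nabla\Phi_{t-1}(f_t)^\top(f-f_t)\ge-1/T$ for all $f\in Q$.
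\STATE Let $y_t=\bar f_t$, \ $h_t=f_t+\epsilon\mathbf 1$, \ and $p_t=\textsc{Sample}(h_t)$.
\STATE Let $M_t=\Ex_{P\sim p_t}[PP^\top]$ and $\Sigma_t=M_t+\lambda I$. Write $\|x\|_t^2=x^\top\Sigma_t^{-1}x$.
\STATE Play $P_t\sim p_t$ and observe $\ell_t$.
\STATE Let $\hat w_t=\ell_t\Sigma_t^{-1}P_t$ if $\|y_t\|_t^2\le1/\eta$, and $\hat w_t=0$ otherwise.
\STATE Let $\Phi_t=\Phi_{t-1}+g_t$, where
\[
g_t(f)=\hat w_t^\top(\bar f-y_t)+\eta\big(\hat w_t^\top(\bar f-y_t)\big)^2
+10\eta\Big(\|\bar f\|_t^2-C\sum_{\alpha\in\vec E}\frac{f(\alpha)}{h_t(\alpha)}\Big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that $h_t$ is a unit flow, because $\epsilon$ is added to both orientations of every edge.

The second algorithm uses the test paths directly. For a set of arcs $D$ containing an $s$--$z$ path, Section~\ref{sec:formal} defines a superset $\cl(D)$ and a family $\cT(\cl(D))$ of $O(n^2)$ simple paths. Let $\rho=1+\sqrt{d\ln(1+T)+2\ln(1/\delta)}$, and
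\[
H_t=I+\sum_{\tau<t}x_\tau(P_\tau)x_\tau(P_\tau)^\top,\qquad
\hat\mu_t=H_t^{-1}\sum_{\tau<t}\ell_\tau x_\tau(P_\tau),\qquad
\sigma_t(P)=\|x_t(P)\|_{H_t^{-1}},
\]
where $\|x\|_H=\sqrt{x^\top Hx}$.

\begin{algorithm}[H]
\caption{Loop-free routing with contexts}\label{alg:ctx}
\begin{algorithmic}
\FOR{$t=1,\ldots,T$}
\STATE Let $\mu_t$ minimize $\|\mu'-\hat\mu_t\|_{H_t}$ subject to $x_t(e)^\top\mu'\ge0$ for all edges $e$ of $G_t$.
\STATE Let $c(e)=x_t(e)^\top\mu_t$, and let $\mathrm{dist}(v)$ be the $c$-distance from the source to $v$.
\STATE For every arc, let $r(u,v)=c(uv)+\mathrm{dist}(u)-\mathrm{dist}(v)\ge0$.
\STATE For every value $\Delta$ taken by $r$, let $\cT_\Delta=\cT(\cl(\{\alpha:r(\alpha)\le\Delta\}))$.
\STATE Call $\Delta$ \emph{unsaturated} if $\Delta\le10n\rho\max_{B\in\cT_\Delta}\sigma_t(B)$.
\STATE Play a path of largest $\sigma_t$ in the union of the $\cT_\Delta$ over unsaturated $\Delta$.
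\ENDFOR
\end{algorithmic}
\end{algorithm}

The value $\Delta=0$ always occurs and is unsaturated, so the last step is well defined.

\paragraph{Computational efficiency:}
The point $f_t$ is an approximate minimizer of a smooth convex function over a flow polytope; see Appendix~\ref{app:compute}. The point $\mu_t$ solves a convex quadratic program. The test paths are found by graph searches and by solving undirected disjoint paths problems with three terminal pairs. Neither algorithm ever optimizes a signed linear function over $\cP$.

\subsection{Our Results}

\begin{theorem}\label{th:adv}
Let $T\ge3$ and $0<\delta<1$. Algorithm~\ref{alg:adv} plays only simple paths and uses $\mathrm{poly}(m,\log T)$ arithmetic operations per round. For every undirected graph and every adaptive adversary, with probability at least $1-\delta$,
\[
\cR(T)=O\Big((mn)^{3/2}\sqrt{T\ln(T/\delta)}\Big).
\]
\end{theorem}

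\begin{theorem}\label{th:ctx}
Algorithm~\ref{alg:ctx} plays only simple paths and runs in polynomial time. In the contextual version, with probability at least $1-\delta$,
\[
\cR_{\rm ctx}(T)\le12n^3\rho\sqrt{2dT\ln(1+T)}=\tilde O\big(n^3d\sqrt T\big).
\]
\end{theorem}

\begin{remark}
A triangle already contains a two-armed bandit, so regret $\Omega(\sqrt T)$ is unavoidable \citep{ACFS02}. We do not claim that the dependence on the size of the graph is optimal. In exponential time one can achieve expected regret $O(\sqrt{mT\ln|\cP|})$ against an oblivious adversary \citep{BCK12}.
\end{remark}

\subsection{Related Work}

\citet{KV05} obtained $\sqrt T$ regret for online shortest paths with full information, using one shortest path computation per round. With end-to-end feedback, \citet{AK04} obtained regret of order $T^{2/3}$. They handle general graphs by layering, so their routes need not be simple. \citet{GLLO07} study acyclic networks. For these, \citet{AHR08} gave the first efficient algorithm with $\sqrt T$ regret, \citet{LLWZ20} gave a high probability version, and \citet{MFJRF25} obtained a near-optimal dependence on the network.

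For general action sets, $\sqrt T$ regret is possible in polynomial time given an exact linear optimization oracle \citep{HK16,Ito19,Wei26}. These algorithms query the oracle with vectors of arbitrary sign. So does linear Thompson Sampling \citep{AG13} in the contextual setting, while the optimistic algorithm of \citet{APS11} optimizes a nonlinear objective. For simple paths, such queries are NP-hard in general. The closest earlier results are those of \citet{KKL09,G17,HHLL18}, which work with an oracle for nonnegative costs. They cover many more action sets than we do, and they allow approximate oracles. However, they assume that an exploration basis is supplied, and their bandit bounds are of order $T^{2/3}$. Our algorithms use the structure of graphs, and we make no claim about arbitrary oracles.

Network tomography asks which link delays are determined by the delays of simple paths \citep{MHLST14}. The four-path identity behind \eqref{eq:zig} is used there to identify a link that crosses between two routes. For regret, we need to express all paths, with polynomially bounded coefficients, using only paths of comparable quality. The way we pair the turning points of a path is the rainflow rule from fatigue analysis \citep{ME68}.

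Several other ingredients are known. Bonuses that dominate the variance of an estimator go back to \citet{ACFS02}, and were developed for linear bandits in \citep{BDHKRT08,LLWZ20,ZL22}. Quadratic surrogates with a log-determinant analysis come from \citet{HAK07} and \citet{vEK16}, and \citet{Wei26} uses the accumulated outer products of bandit estimators for a similar purpose. Optimal designs reweighted by suboptimality appear in \citet{ZFLM22}. The distinction between saturated and unsaturated arms, which compares a gap with an uncertainty, is due to \citet{AG13}. Algorithm~\ref{alg:ctx} applies it to estimated gaps.

\section{Regret Analysis: Proof of Theorem~\ref{th:adv}}

\subsection{Challenges and proof outline}

In an acyclic network, every unit flow is the mean of a distribution over paths. Cycles create two difficulties.

The first concerns exploration. Exploring a fixed basis at a fixed rate leads to regret $T^{2/3}$. To do better, a nearly optimal path has to be measured through other nearly optimal paths. Given a flow $h$, this means spanning the simple paths in the digraph $\{\alpha:h(\alpha)\ge\theta\}$, for every threshold $\theta$. In an arbitrary digraph, it is NP-complete even to decide whether an arc lies on a simple $s$--$z$ path \citep{FHW80}. We avoid this obstacle by noting that flow around a cycle can be reversed without changing its load. It is therefore enough to treat digraphs whose strong components are symmetric.

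For such a digraph, we order the vertices so that each relevant vertex lies on an increasing $s$--$z$ path. Modulo increasing paths, a simple path is determined by its peaks and valleys. We show that these can be paired so that each pair forms a zigzag. The contribution of a pair depends only on its two vertices, so one example of each possible zigzag suffices.

The second difficulty is that the iterate $f_t$ contains cycles. Their delay may be unobservable, or observable only through poor paths, so the estimate of $w_t^\top y_t$ can have large bias and variance. Both are controlled by $\|y_t\|_t^2$. We do not try to keep this quantity small. Instead we use the convex function
\[
f\mapsto\|\bar f\|_t^2-C\sum_\alpha f(\alpha)/h_t(\alpha),
\]
which is part of $g_t$. At a simple path $P$ it is at most $-\|P\|_t^2$, by \eqref{eq:sample}. At $f_t$ it is at least $\|y_t\|_t^2-2mC$. Thus, low regret for the functions $g_t$ pays for the estimation errors at both points. A super-martingale argument makes this precise.

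\subsection{Formal proof}\label{sec:formal}

The published results that we use are stated in Appendix~\ref{app:known}.

\begin{definition}
A set of arcs $D\subseteq\vec E$ is \emph{closed} if every arc that lies on a directed cycle of $D$ has its reverse in $D$. For any $D$, let $\cl(D)$ be obtained by adding the reverse of every arc that lies on a directed cycle of $D$. Let $\cP(D)=\{P\in\cP:\vec P\subseteq D\}$.
\end{definition}

The added arcs do not change which vertices can reach which. Hence $D$ and $\cl(D)$ have the same strong components, and $\cl(D)$ is closed.

\begin{lemma}\label{lem:order}
Let $D$ be closed, with $\cP(D)\ne\emptyset$. In polynomial time, one can find a set $W\subseteq V$ that contains the vertices of every path in $\cP(D)$, and a linear order on $W$, such that:
\begin{enumerate}
\item $s$ is the lowest vertex and $z$ is the highest;
\item in $D$, every vertex of $W\setminus\{s\}$ has an arc from a lower vertex, and every vertex of $W\setminus\{z\}$ has an arc to a higher vertex;
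\item every strong component meets $W$ in an interval, and every arc of $D$ between vertices of $W$ in different strong components goes upward.
\end{enumerate}
\end{lemma}
\begin{proof}
We sort the strong components topologically and use an $st$-numbering inside each of them. The details are in Appendix~\ref{app:order}.
\end{proof}

Fix such a set $D$ and such an order. Property 3 has the following consequence.
\begin{itemize}
\item[$(*)$] A directed path of $D$ within $W$ that ends below its starting point lies in one strong component. Its reverse is therefore also a directed path of $D$.
\end{itemize}

\begin{definition}
For $v\in W$, fix an increasing directed path $L_v$ from $s$ to $v$, and an increasing directed path $U_v$ from $v$ to $z$. These exist by property 2. The paths $L_s$ and $U_z$ have no edges.
\end{definition}

\begin{definition}
Let $a<b$ be vertices of $W$. An \emph{$(a,b)$-zigzag} is a simple directed path of $D$ within $W$ that starts below $a$, visits $b$, later visits $a$, and ends above $b$, with all its other vertices strictly between $a$ and $b$.
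\end{definition}

\begin{definition}\label{def:tests}
The family $\cT(D)$ of \emph{test paths} consists of the following concatenations.
\begin{itemize}
\item $L_vU_v$, for every $v\in W$.
\item $L_u\,(u,v)\,U_v$, for every arc $(u,v)\in D$ with $u,v\in W$ and $u<v$.
\item Four paths for every pair $a<b$ that has a zigzag. Choose one such zigzag, say from $u$ to $v$. Extend it by $L_u$ at the start and by $U_v$ at the end. Cut the result at $b$ and at $a$, into pieces $Z_1$ from $s$ to $b$, $Z_2$ from $b$ to $a$, and $Z_3$ from $a$ to $z$. The four paths are
\[
Z_1Z_2Z_3,\qquad Z_1U_b,\qquad L_aZ_3,\qquad L_aZ_2^{\rev}U_b .
\]
\end{itemize}
\end{definition}

All test paths belong to $\cP(D)$. Those of the first two kinds are increasing. For the third kind, $L_u$ stays below $a$ and $U_v$ stays above $b$, so $Z_1Z_2Z_3$ is simple. The other three are simple because $Z_1$ has no vertex above $b$, $Z_3$ has no vertex below $a$, and $Z_2$ stays in $[a,b]$. Finally, $Z_2^{\rev}$ is a directed path of $D$ by $(*)$.

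Call an interior vertex of a path a \emph{peak} if both of its neighbors on the path are lower, and a \emph{valley} if both are higher.

\begin{lemma}\label{lem:pair}
The peaks and valleys of any $P\in\cP(D)$ can be partitioned into pairs $(a,b)$ such that $a$ is a valley, $b$ is a peak, $a<b$, and an $(a,b)$-zigzag exists.
\end{lemma}
\begin{proof}
Identify the vertices of $W$ with their positions in the order. We maintain a subsequence $s=v_0,v_1,\ldots,v_k=z$ of the vertices of $P$ with two properties. First, it alternates as $v_0<v_1>v_2<\cdots<v_k$, where the interior terms of odd index are peaks of $P$ and those of even index are valleys. Second, the vertices that $P$ visits between $v_j$ and $v_{j+1}$ have positions strictly between those of $v_j$ and $v_{j+1}$. Initially, the subsequence consists of $s$, all peaks and valleys, and $z$.

Suppose $k>1$, so that $k\ge3$. Choose $i$ to minimize $|v_{i+1}-v_i|$. We have $i\ne0$, since $v_0<v_2<v_1$. Similarly, $i\ne k-1$. Let $a$ be the lower and $b$ the higher of $v_i,v_{i+1}$.

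If $v_i=b$, the choice of $i$ gives $v_{i-1}<a$ and $v_{i+2}>b$. Consider the subpath of $P$ that starts at the last vertex below $a$ visited before $b$, and ends at the first vertex above $b$ visited after $a$. By the second property, this subpath is an $(a,b)$-zigzag.

If $v_i=a$, then $v_{i-1}>b$ and $v_{i+2}<a$. In the same way, $P$ has a subpath that starts above $b$, visits $a$, then visits $b$, and ends below $a$, with all other vertices strictly between $a$ and $b$. By $(*)$, its reverse is an $(a,b)$-zigzag.

In both cases, record the pair $(a,b)$ and delete $v_i,v_{i+1}$. These two vertices lie strictly between $v_{i-1}$ and $v_{i+2}$, so both properties are preserved. Repeat until $k=1$.
\end{proof}

The next lemma is the structural fact behind both theorems.

\begin{lemma}\label{lem:span}
Let $D$ be closed, with $\cP(D)\neq\emptyset$. The family $\cT(D)$ has $O(n^2)$ members and can be computed in polynomial time. Every $P\in\cP(D)$ can be written in $\R^E$ as
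\[
P=\sum_{B\in\cT(D)}c_B\,B\qquad\text{with}\qquad\sum_B|c_B|\le5n .
\]
\end{lemma}
\begin{proof}
We enclose test paths in square brackets. Let $e=uv$ be an edge of $P$, with $u<v$. The upward arc $(u,v)$ is in $D$: either $P$ uses it, or $P$ uses its reverse and $(*)$ applies. As vectors in $\R^E$,
\[
e=[L_u\,(u,v)\,U_v]-[L_vU_v]+(L_v-L_u).
\]
Sum this over the edges of $P$. In the sum of the terms $L_v-L_u$, a peak $b$ contributes $2L_b$, a valley $a$ contributes $-2L_a$, and other interior vertices contribute nothing. The endpoints contribute $L_z-L_s=[L_zU_z]$. Using the pairs of Lemma~\ref{lem:pair},
\[
P=[L_zU_z]+\sum_{uv\in P,\ u<v}\big([L_u\,(u,v)\,U_v]-[L_vU_v]\big)+\sum_{(a,b)}2(L_b-L_a).
\]
Each pair $(a,b)$ has a zigzag, so Definition~\ref{def:tests} provides four test paths for it. The paths $Z_2$ and $Z_2^{\rev}$ have the same incidence vector in $\R^E$. Expanding the right-hand side therefore verifies that
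\begin{equation}\label{eq:zig}
2(L_b-L_a)=2[L_bU_b]+[Z_1Z_2Z_3]-[Z_1U_b]-[L_aZ_3]-[L_aZ_2^{\rev}U_b].
\end{equation}
The path $P$ has at most $n-1$ edges and at most $(n-2)/2$ pairs. The absolute values of the coefficients thus sum to at most $1+2(n-1)+3(n-2)\le5n$.

There are at most $n+m+4\binom n2$ test paths. It remains to find the zigzags. By $(*)$, only pairs $a<b$ in the same strong component can have one. For such a pair, the interval $[a,b]$ lies in that component, so $D$ restricted to it is symmetric. View this restriction as an undirected graph. Add a vertex $s'$ adjacent to all vertices of $[a,b]$ that have an arc from below $a$. Add a vertex $z'$ adjacent to all vertices of $[a,b]$ that have an arc to above $b$. Replace $a$ by two copies $a_1,a_2$ and $b$ by two copies $b_1,b_2$, each with the neighbors of the original. An $(a,b)$-zigzag exists exactly when this graph has vertex-disjoint paths from $s'$ to $b_1$, from $b_2$ to $a_1$, and from $a_2$ to $z'$, and such paths yield one. Lemma~\ref{lem:rs} finds them in polynomial time.
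\end{proof}

\begin{lemma}\label{lem:sample}
Given a unit flow $h$ with entries in $(0,2]$, one can compute in polynomial time a distribution $p$ on $\cP$ that has polynomial support and satisfies \eqref{eq:sample}.
\end{lemma}
\begin{proof}
For each value $\theta$ taken by $h$, let $D_\theta=\{\alpha:h(\alpha)\ge\theta\}$. Let $J$ be the set of pairs $(\theta,B)$ such that $\cP(D_\theta)\ne\emptyset$ and $B\in\cT(\cl(D_\theta))$. This set is nonempty, since $D_\theta=\vec E$ for the smallest $\theta$.

We first show that for each $(\theta,B)\in J$, there is a unit flow $h^{\theta,B}$ with
\begin{equation}\label{eq:reroute}
\overline{h^{\theta,B}}=\bar h
\qquad\text{and}\qquad
h^{\theta,B}\ge\frac\theta n\,\vec B .
\end{equation}
For each arc $\alpha\in\vec B\setminus D_\theta$, choose a simple directed cycle $O_\alpha$ of $D_\theta$ through the reverse of $\alpha$. Let
\[
h^{\theta,B}=h+\frac\theta n\sum_{\alpha\in\vec B\setminus D_\theta}\big(\vec O_\alpha^{\,\rev}-\vec O_\alpha\big).
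\]
This changes neither the net outflows nor the load. There are at most $n-1$ cycles, so every arc of $D_\theta$ keeps flow at least $\theta/n$. No arc outside $D_\theta$ loses flow, and every arc of $\vec B\setminus D_\theta$ gains at least $\theta/n$. This proves \eqref{eq:reroute}.

Apply Lemma~\ref{lem:design} to the vectors $\sqrt{\theta/n}\,B$. We get a distribution $\pi$ on $J$ such that
\[
\frac\theta nBB^\top\preceq2m\,M'\quad\text{for all }(\theta,B)\in J,
\qquad\text{where}\quad
M'=\sum_{(\theta,B)\in J}\pi(\theta,B)\frac\theta nBB^\top .
\]
For each $(\theta,B)\in J$, let $p$ put mass $\pi(\theta,B)\theta/n$ on $B$. The total mass $q$ assigned so far is at most $1$, since $\theta\le2\le n$. By \eqref{eq:reroute},
\[
\sum_{(\theta,B)\in J}\pi(\theta,B)\Big(h^{\theta,B}-\frac\theta n\vec B\Big)
\]
is a nonnegative $s$--$z$ flow of value $1-q$. Decompose it into simple $s$--$z$ paths of total weight $1-q$, and cycles. Add these paths to $p$ and discard the cycles. Then $\Ex_p[P]\le\bar h$ and $M\succeq M'$.

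Finally, let $P\in\cP$ and $\theta=\min_{\alpha\in\vec P}h(\alpha)$. Then $P\in\cP(\cl(D_\theta))$. By Lemma~\ref{lem:span}, for every $\xi\in\R^E$,
\[
(\xi^\top P)^2\le25n^2\max_{B\in\cT(\cl(D_\theta))}(\xi^\top B)^2
\le\frac{50mn^3}{\theta}\,\xi^\top M\xi .\qedhere
\]
\end{proof}

We turn to the online part. From $T\ge C\Lambda$ and $\Lambda\ge1$, we have
\begin{equation}\label{eq:params}
m\le C\le T,\qquad 1/T\le\eta\le1/C,\qquad T^{-2}\le\lambda\le1 .
\end{equation}
Since $\Sigma_t\succeq M_t$ and $h_t\ge\epsilon=C\eta$, the guarantee \eqref{eq:sample} implies that for every $P\in\cP$,
\begin{equation}\label{eq:width}
\|P\|_t^2\le\frac C2\sum_{\alpha\in\vec P}\frac1{h_t(\alpha)}
\qquad\text{and}\qquad
\|P\|_t^2\le\frac1\eta .
\end{equation}

\begin{lemma}\label{lem:ftrl}
On every run of Algorithm~\ref{alg:adv}, and for every $P\in\cP$,
\[
\sum_{t=1}^T\big(g_t(f_t)-g_t(\vec P)\big)\le\frac{6m\ln T}{\eta}+10\eta CmT+1 .
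\]
\end{lemma}
\begin{proof}
The quadratic terms of the functions $g_t$ control the part of the gradient that depends on the load. The logarithmic regularizer controls the remaining part. The calculation is in Appendix~\ref{app:ftrl}.
\end{proof}

\begin{definition}
Let $\cF_{t-1}$ consist of the history before time $t$ together with $w_t$, and write $\Ex_t$ for expectation given $\cF_{t-1}$. For a fixed $P\in\cP$, define
\begin{align*}
X_t&=\hat w_t^\top(y_t-P),\\
Y_t&=\ell_t-w_t^\top P-X_t+\eta X_t^2,\\
K_t&=10\eta\big(\|y_t\|_t^2+\|P\|_t^2\big)+3\eta Cm .
\end{align*}
The quantities $y_t$, $p_t$, $\Sigma_t$ and $K_t$ are determined by $\cF_{t-1}$.
\end{definition}

\begin{lemma}\label{lem:mart}
For every $P\in\cP$, the process $\exp\big(\frac\eta7\sum_{\tau\le t}(Y_\tau-K_\tau)\big)$ is a super-martingale.
\end{lemma}
\begin{proof}
We need to show that $\Ex_t\exp(\eta Y_t/7)\le\exp(\eta K_t/7)$. If $\|y_t\|_t^2>1/\eta$, then $X_t=0$ and $Y_t\le1\le K_t$. So assume that $\|y_t\|_t^2\le1/\eta$.

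Let $N=\|y_t-P\|_t^2$. We have $X_t=\ell_tP_t^\top\Sigma_t^{-1}(y_t-P)$ with $\ell_t\in[0,1]$. By \eqref{eq:width} and $M_t\preceq\Sigma_t$,
\[
|X_t|\le\|P_t\|_t\big(\|y_t\|_t+\|P\|_t\big)\le\frac2\eta,
\qquad
\Ex_tX_t^2\le N .
\]
Next, $\Ex_t\hat w_t=\Sigma_t^{-1}M_tw_t=w_t-\lambda\Sigma_t^{-1}w_t$, and $\|w_t\|_t^2\le m/\lambda$. Hence
\[
\Ex_tX_t\ge w_t^\top(y_t-P)-\sqrt{\lambda mN}
\ge w_t^\top(y_t-P)-\eta N-40\eta m^2 .
\]
Because the delays are nonnegative, the first part of \eqref{eq:sample} gives
\[
\Ex_t\ell_t\le w_t^\top\bar h_t\le w_t^\top y_t+2\eta Cm .
\]
Together, these bounds give $\Ex_tY_t\le2\eta N+2\eta Cm+40\eta m^2$.

Also, $|Y_t|\le1+3|X_t|\le7/\eta$, and so $\Ex_tY_t^2\le2+18N$. Therefore
\[
\Ex_tY_t+\frac\eta7\Ex_tY_t^2\le5\eta N+3\eta Cm\le K_t ,
\]
where we used $40m^2+1\le Cm$ and $N\le2(\|y_t\|_t^2+\|P\|_t^2)$. The claim follows from the inequality $e^x\le1+x+x^2$ for $|x|\le1$.
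\end{proof}

\paragraph{Proof of Theorem~\ref{th:adv}}
If $T<C\Lambda$, then $\cR(T)\le T\le\sqrt{CT\Lambda}$ for any choice of paths. So assume that $T\ge C\Lambda$.

There are at most $2^m$ paths. By Lemma~\ref{lem:mart}, Markov's inequality and a union bound, with probability at least $1-\delta$, every $P\in\cP$ satisfies
\begin{equation}\label{eq:conc}
\sum_{t=1}^T(Y_t-K_t)\le\frac7\eta\ln\frac{2^m}{\delta}\le\frac{7m\Lambda}{\eta}.
\end{equation}
Since $f_t\le h_t$, and by the first part of \eqref{eq:width},
\[
g_t(f_t)\ge10\eta\|y_t\|_t^2-20\eta Cm,
\qquad
g_t(\vec P)\le-X_t+\eta X_t^2-10\eta\|P\|_t^2 .
\]
It follows that
\[
\ell_t-w_t^\top P=Y_t+X_t-\eta X_t^2
\le(Y_t-K_t)+\big(g_t(f_t)-g_t(\vec P)\big)+23\eta Cm .
\]
Sum over $t$, and apply \eqref{eq:conc} and Lemma~\ref{lem:ftrl} to the best path in hindsight. This gives
\[
\cR(T)\le\frac{13m\Lambda}{\eta}+33\eta CmT+1
\le47m\sqrt{CT\Lambda}=470\,(mn)^{3/2}\sqrt{T\ln(T/\delta)} .
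\]
The running time follows from Lemma~\ref{lem:sample} and Appendix~\ref{app:compute}. \qed

\section{Regret Analysis: Proof of Theorem~\ref{th:ctx}}

By Lemma~\ref{lem:aps}, with probability at least $1-\delta$ we have $\|\hat\mu_t-\mu\|_{H_t}\le\rho$ for all $t\le T$. Assume this event. The point $\mu_t$ is the projection of $\hat\mu_t$, in the same norm, onto a closed convex set that contains $\mu$. Hence $\|\mu_t-\mu\|_{H_t}\le\rho$. Fix a round $t$ and write $c(P)=x_t(P)^\top\mu_t$. Then
\begin{equation}\label{eq:err}
|c(P)-x_t(P)^\top\mu|\le\rho\,\sigma_t(P)\qquad\text{for all }P\in\cP_t .
\end{equation}
Let $P^0$ be a shortest path for $c$, and let $P^*$ be a shortest path for the true mean delays. By telescoping,
\begin{equation}\label{eq:tele}
\sum_{\alpha\in\vec P}r(\alpha)=c(P)-c(P^0)\qquad\text{for all }P\in\cP_t .
\end{equation}
In particular, $r$ vanishes on the arcs of $P^0$. Let $\omega(\Delta)=\max_{B\in\cT_\Delta}\sigma_t(B)$.

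\begin{lemma}\label{lem:unsat}
The value $\Delta^*=\max_{\alpha\in\vec P^*}r(\alpha)$ is unsaturated, and $\sigma_t(P^*)\le5n\,\omega(\Delta^*)$.
\end{lemma}
\begin{proof}
Both $P^*$ and $P^0$ use only arcs with $r\le\Delta^*$. The function $\sigma_t$ is a seminorm of the incidence vector. By Lemma~\ref{lem:span}, both $\sigma_t(P^*)$ and $\sigma_t(P^0)$ are at most $5n\,\omega(\Delta^*)$. By \eqref{eq:tele}, \eqref{eq:err} and the optimality of $P^*$,
\[
\Delta^*\le c(P^*)-c(P^0)\le\rho\big(\sigma_t(P^*)+\sigma_t(P^0)\big)\le10n\rho\,\omega(\Delta^*).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cheap}
Every $B\in\cT_\Delta$ satisfies $c(B)\le c(P^0)+n^2\Delta$.
\end{lemma}
\begin{proof}
Let $\alpha\in\vec B$. Either $r(\alpha)\le\Delta$, or the reverse of $\alpha$ lies on a simple directed cycle $O$ whose arcs all have $r\le\Delta$. The sum of $r$ around $O$ equals the $c$-length of $O$, in either direction. Since $r\ge0$, we get $r(\alpha)\le n\Delta$ in both cases. Now apply \eqref{eq:tele}.
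\end{proof}

\paragraph{Proof of Theorem~\ref{th:ctx}}
The algorithm plays $P_t\in\cT_\Delta$ for an unsaturated $\Delta$ with $\sigma_t(P_t)=\omega(\Delta)$. By Lemma~\ref{lem:unsat}, $\omega(\Delta^*)\le\sigma_t(P_t)$. Using \eqref{eq:err}, the two lemmas above, and $c(P^0)\le c(P^*)$,
\begin{align*}
\big(x_t(P_t)-x_t(P^*)\big)^\top\mu
&\le c(P_t)-c(P^*)+\rho\,\sigma_t(P_t)+\rho\,\sigma_t(P^*)\\
&\le n^2\Delta+(1+5n)\rho\,\sigma_t(P_t)
\ \le\ 12n^3\rho\,\sigma_t(P_t).
\end{align*}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:aps}, $\sum_t\sigma_t(P_t)\le\sqrt{2dT\ln(1+T)}$. Each round needs one convex quadratic program, one shortest path computation, and at most $n^2$ applications of Lemma~\ref{lem:span}. \qed

\section{Conclusions}\label{sec:conclusions}

We showed that, on undirected networks, requiring routes to be loop-free does not change the rate in $T$ that polynomial-time bandit algorithms can achieve. This holds even though linear optimization over the routes is NP-hard. Apart from the flow relaxation, the proof of Theorem~\ref{th:adv} uses the graph only through the two inequalities in \eqref{eq:sample}.

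Several questions remain open. The main one concerns directed networks with cycles, including two-way links whose delay depends on the direction. Our results do not cover these. Lemma~\ref{lem:span} cannot extend to all digraphs unless $\mathrm P=\mathrm{NP}$, because a spanning family would reveal which arcs lie on simple $s$--$z$ paths \citep{FHW80}. This does not by itself rule out low regret, and we know neither an efficient algorithm nor a hardness result for that case. For undirected networks, it would be desirable to reduce the dependence on $m$ and $n$. It would also be useful to find zigzags without the general disjoint paths algorithm, whose constants are very large.

\newpage
\appendix

\section{}

\subsection{Some known results}\label{app:known}

\begin{lemma}[$st$-numbering \citep{ET76}]\label{lem:st}
Let $s'z'$ be an edge of a $2$-connected undirected graph. In linear time, the vertices can be ordered so that $s'$ is lowest, $z'$ is highest, and every other vertex has both a lower and a higher neighbor.
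\end{lemma}

\begin{lemma}[Disjoint paths \citep{RS95}]\label{lem:rs}
For every fixed $k$, there is a polynomial-time algorithm for the following problem. Given an undirected graph and $k$ pairs of vertices, find vertex-disjoint paths joining the pairs, or report that there are none.
\end{lemma}

\begin{lemma}[Approximate optimal design \citep{KW60,K96}]\label{lem:design}
Given $v_1,\ldots,v_N\in\R^m$, one can compute in polynomial time a probability vector $\pi$ such that $v_iv_i^\top\preceq2m\sum_j\pi_jv_jv_j^\top$ for all $i$.
\end{lemma}

\begin{lemma}[{\citep[Theorem 2 and Lemma 11]{APS11}}]\label{lem:aps}
In the contextual setting of Section~\ref{sec:setting}, with probability at least $1-\delta$, we have $\|\hat\mu_t-\mu\|_{H_t}\le\rho$ for all $t\le T$. Moreover, on every run, $\sum_{t=1}^T\sigma_t(P_t)^2\le2d\ln(1+T)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

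Delete the vertices that, in $D$, are not reachable from $s$ or cannot reach $z$. This deletes whole strong components, and it deletes no vertex of a path in $\cP(D)$. Let $V_1,\ldots,V_k$ be the remaining strong components in topological order. Then $s\in V_1$ and $z\in V_k$.

For $i>1$, call $v\in V_i$ an \emph{entry} if it has an arc from an earlier component. The only entry of $V_1$ is $s$. For $i<k$, call $v\in V_i$ an \emph{exit} if it has an arc to a later component. The only exit of $V_k$ is $z$. Every component has an entry and an exit.

Since $D$ is closed, its restriction to $V_i$ is symmetric, and we view it as a connected undirected graph. Add a vertex $s'$ adjacent to the entries, a vertex $z'$ adjacent to the exits, and the edge $s'z'$. The block containing $s'z'$ is $2$-connected, and its vertices are exactly those that lie on simple $s'$--$z'$ paths. Let $W_i$ be the set of vertices of $V_i$ in this block. Because $V_i$ is connected, $W_i$ contains every entry and every exit. Order $W_i$ by Lemma~\ref{lem:st}, and let $W$ be the concatenation of $W_1,\ldots,W_k$.

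If a path in $\cP(D)$ meets $V_i$, it does so in a single subpath that runs from an entry to an exit. This subpath lies in $W_i$. Hence $W$ contains every path in $\cP(D)$.

Property 3 holds by construction. The lowest vertex of $W_1$ has $s'$ as its only possible lower neighbor, so it is $s$. Likewise, the highest vertex of $W_k$ is $z$. This gives property 1.

For property 2, let $v\in W_i$ with $v\ne s$. If $v$ has a lower neighbor in $W_i$, we are done. Otherwise $v$ is adjacent to $s'$, so it is an entry and $i>1$. It then has an arc from an exit of an earlier component, which is a lower vertex of $W$. The argument for arcs to higher vertices is symmetric. \qed

\subsection{Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}

Let $A_0=0$ and $A_t=\sum_{\tau\le t}(\hat w_\tau\hat w_\tau^\top+10\Sigma_\tau^{-1})$. Fix $t$ and $f\in Q$, and put
\[
x=\bar f-y_t,\qquad
\xi_\alpha=\frac{f(\alpha)-f_t(\alpha)}{h_t(\alpha)}>-1,\qquad
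v=\hat w_t+20\eta\Sigma_t^{-1}y_t,\qquad
\beta=10\eta^2C .
\]
Expanding $\Phi_t$ around $f_t$ gives the identity
\begin{align*}
\Phi_t(f)-\Phi_t(f_t)
={}&\nabla\Phi_{t-1}(f_t)^\top(f-f_t)+\big(v^\top x+\eta\,x^\top A_tx\big)\\
&+\frac1\eta\sum_{\alpha\in\vec E}\big((1-\beta)\xi_\alpha-\ln(1+\xi_\alpha)\big).
\end{align*}
The first term is at least $-1/T$, by the choice of $f_t$.

\paragraph{Bounding the quadratic term:}
Since $\|y_t\|_2^2\le4m$ and $\Sigma_t\succeq\lambda I$, we have $y_ty_t^\top\preceq(4m/\lambda)\Sigma_t$. With $\lambda=160m\eta^2$, this gives
\[
vv^\top\preceq2\hat w_t\hat w_t^\top+800\eta^2\,\Sigma_t^{-1}y_ty_t^\top\Sigma_t^{-1}
\preceq2\hat w_t\hat w_t^\top+20\Sigma_t^{-1}=2(A_t-A_{t-1}).
\]
Let $S_t=\tr\big(A_t^{-1}(A_t-A_{t-1})\big)$. Then
\[
v^\top x+\eta\,x^\top A_tx\ge-\frac{v^\top A_t^{-1}v}{4\eta}\ge-\frac{S_t}{2\eta}.
\]

\paragraph{Bounding the logarithmic term:}
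By \eqref{eq:params}, $\beta\le10\eta\le1/2$. The minimum of $(1-\beta)\xi-\ln(1+\xi)$ over $\xi>-1$ is $\beta+\ln(1-\beta)\ge-\beta^2\ge-\beta/2$. There are $2m$ arcs, so the last term is at least $-m\beta/\eta=-10\eta Cm$.

\paragraph{Summing over time:}
We have shown that for every $f\in Q$,
\[
\Phi_{t-1}(f_t)+g_t(f_t)\le\Phi_t(f)+\frac1T+\frac{S_t}{2\eta}+10\eta Cm .
\]
Apply this with $f=f_{t+1}$ for $t<T$, and with $f=\vec P$ for $t=T$. Summing gives
\[
\sum_{t=1}^T\big(g_t(f_t)-g_t(\vec P)\big)
\le\Phi_0(\vec P)-\Phi_0(f_1)+1+\frac1{2\eta}\sum_{t=1}^TS_t+10\eta CmT .
\]
Since $C/T\le\epsilon\le1$, we have $\Phi_0(\vec P)-\Phi_0(f_1)\le\frac{2m}\eta\ln\frac{1+\epsilon}{\epsilon}\le\frac{2m\ln T}{\eta}$.

Next, $S_1=m$. For $t\ge2$, the inequality $1-u\le-\ln u$, applied to the eigenvalues of $A_t^{-1}A_{t-1}$, gives $S_t\le\ln\det A_t-\ln\det A_{t-1}$. By \eqref{eq:params}, $\Sigma_1\preceq(m+1)I$, so $A_1\succeq(5/T)I$. Also $\|\hat w_t\|_2^2\le m/\lambda^2\le T^5$ and $\Sigma_t^{-1}\preceq T^2I$, so $A_T\preceq2T^6I$. Therefore $\sum_tS_t\le m+7m\ln T\le8m\ln T$, and the lemma follows. \qed

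\subsection{Computing the flow $f_t$}\label{app:compute}

The function $\Phi_{t-1}$ is the sum of $\Phi_0$ and a convex quadratic polynomial, whose $O(m^2)$ coefficients can be updated in place. By \eqref{eq:params} and the bounds in Appendix~\ref{app:ftrl}, its gradient and Hessian on $Q$ have norm at most some $\Gamma=T^{O(1)}$, with $\Gamma\ge1$.

Let $\kappa=1/(2T\Gamma m)$. The ellipsoid method \citep{GLS88} finds $f_t\in Q$ with $\Phi_{t-1}(f_t)\le\min_Q\Phi_{t-1}+\kappa/(2T)$, using $\mathrm{poly}(m,\log T)$ operations. For any $f\in Q$ we have $\|f-f_t\|_2^2\le2m$, and so
\[
-\frac{\kappa}{2T}\le\Phi_{t-1}\big(f_t+\kappa(f-f_t)\big)-\Phi_{t-1}(f_t)
\le\kappa\,\nabla\Phi_{t-1}(f_t)^\top(f-f_t)+\kappa^2\Gamma m .
\]
Dividing by $\kappa$ gives $\nabla\Phi_{t-1}(f_t)^\top(f-f_t)\ge-1/T$, as Algorithm~\ref{alg:adv} requires.

\end{document}
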